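# Less input, no more inference: Learning structured predictors from their labels alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-max learning fits a structured predictor without inference by checking each training label against its input, one variable at a time. We ask whether inference can still be avoided when the inputs are never seen. The labels are then ground states in a hidden random field, and their law is in general not Markov on the graph. We show that it nevertheless has an exact Markov property across every cut whose edges are all frustrated. Using this, we learn any Ising predictor on a subgraph of $\mathbb Z^d$, with couplings of arbitrary signs and any fixed strength, to accuracy $\epsilon$ in every parameter from $O(\epsilon^{-2}\log n)$ labelings. This sample size is optimal in $n$ and $\epsilon$, and the running time is linear in the size of the data. For periodic parameters, one large labeling suffices.

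---

A structured predictor maps an input $x$ to the labeling $y$ that maximizes a score. Sontag, Meshi, Jaakkola and Globerson [14] showed that the score can be learned without solving this maximization. Their *pseudo-max* constraints require only that each training label beat the labelings that differ from it in one variable. These constraints identify the parameters because some observed inputs fall close to the decision boundaries.

This paper asks what remains when the inputs are hidden and only their distribution is known. No pseudo-max constraint can then be evaluated. Our starting point is a remark in the two-variable example of [14]: for two of the four labelings, the pseudo-max constraints coincide with the exact ones. They therefore determine the *probabilities* of those labelings, which can be estimated without inputs. We find the general form of this coincidence and turn it into a learning algorithm.

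With hidden inputs, the predictor is a perturb-and-MAP model [13]. Such models are trained by moment matching or stochastic gradients [3, 13], or by imputing the hidden inputs [9, 16]. These methods use optimization over the whole graph, which is NP-hard on three-dimensional grids [1]. Gibbs distributions can be learned locally [4, 5, 6, 12], and in some cases from one sample [8], because their single-variable conditionals are explicit. The labels here have dependencies that do not follow the graph [9]. One also cannot rely on decay of correlations, since random-field ground states can have long-range order [11].

We give a local algorithm that attains the optimal statistical rate at every fixed coupling strength. To our knowledge, it is the first polynomial-time parameter recovery guarantee for perturb-and-MAP models on grids with strong couplings of both signs. It also covers graphs of subexponential growth whose couplings share one sign, such as the triangular antiferromagnet. We then show that hiding the inputs has an unavoidable statistical cost.

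Several ingredients have precedents. In econometrics, the outcomes of an entry game that are unique equilibria are used because their probabilities are explicit [7, 15]. For attractive couplings, splitting an optimization along a level set of its solution is standard [10]. Our identifiability argument is a quantitative relative of the monotonicity arguments for inverting demand systems [2], and it pins neighbors with large fields as in [14]. The final step is Widman's hole-filling iteration [17].

## 1 Shielded pseudo-max method

Let $G=(V,E)$ be a known simple graph with $n$ vertices and degrees at most $D$. Labels are $y\in\{\pm1\}^V$, the parameters are $\theta=(J,b)$, and the discriminant function is

$$f(y;x,\theta)=q_\theta(y)+\sum_i x_iy_i,\qquad q_\theta(y)=\sum_{ij\in E}J_{ij}y_iy_j+\sum_i b_iy_i. \tag{1}$$

The binary models of [14] take this form after an affine change of labels. We assume $\|\theta\|_\infty\le\beta$ for an arbitrary known constant $\beta$. The *width* $\max_i\big(|b_i|+\sum_j|J_{ij}|\big)$ is then at most $\lambda=(D+1)\beta$.

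The inputs $x_i$ are independent with a known density $p$. We assume that for some $\kappa\in(0,1)$,

$$\kappa\le p\le 1/\kappa\quad\text{on }[-\lambda-1,\lambda+1]. \tag{2}$$

Gaussian inputs qualify, as do the logistic inputs that arise from Gumbel perturbations. The maximizer of Eq. 1 is almost surely unique, and we denote its law by $P_\theta$. The learner sees only independent samples $y^1,\dots,y^M$ from $P_{\theta^*}$.

Write $y^A$ for $y$ with the labels in $A\subseteq V$ flipped. The labeling $y$ is optimal exactly when all the quantities

$$c_A=\tfrac12\big[f(y;x,\theta)-f(y^A;x,\theta)\big]=\sum_{i\in A}y_i(x_i+b_i)+\sum_{i\in A,\ j\notin A}J_{ij}y_iy_j$$

are nonnegative. Pseudo-max keeps only those with $|A|=1$. For disjoint $A$ and $A'$,

$$c_{A\cup A'}=c_A+c_{A'}-2\sum_{i\in A,\ j\in A'}J_{ij}y_iy_j. \tag{3}$$

Consider two variables with $J_{12}>0$. When the labels disagree, Eq. 3 makes the joint constraint redundant, so the inputs producing $y$ form a quadrant and $P_\theta(y)$ is a product. When they agree, the joint constraint removes a corner of the quadrant and ties the two inputs together.

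In general, call an edge *frustrated* if $J_{ij}y_iy_j\le0$. For a block $B\subseteq V$, define

$$W^B_\theta(y)=\Pr\big(c_A\ge0\text{ for all }A\subseteq B\big).$$

Let $\bar B$ consist of $B$ and its neighbors, and let $B^\circ$ be the set of vertices of $B$ with no neighbor outside $B$. Then $W^B_\theta(y)$ depends only on $y_{\bar B}$ and on the parameters touching $B$.

**Proposition 1.1.** *The pseudo-max constraints for $y$ define the same set of inputs as the exact constraints if and only if every edge is frustrated. If every edge leaving a block $B$ is frustrated, then*

$$P_\theta(y)=W^B_\theta(y)\,W^{V\setminus B}_\theta(y), \tag{4}$$

*and the second factor does not depend on the labels in $B^\circ$.*

*Proof.* If every edge is frustrated, Eq. 3 gives $c_A\ge\sum_{i\in A}c_{\{i\}}$. If an edge $ij$ is not frustrated, choose $x$ so that all singleton constraints are tight. Then $c_{\{i,j\}}<0$.

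If the edges leaving $B$ are frustrated, Eq. 3 gives $c_A\ge c_{A\cap B}+c_{A\setminus B}$. So $y$ is optimal exactly when the constraints inside $B$ and those inside $V\setminus B$ hold. These two events involve disjoint sets of inputs and are independent. Finally, no vertex of $V\setminus B$ is adjacent to $B^\circ$. $\square$

A *shield* for $B$ under $\theta$ is a labeling $s$ of $\bar B\setminus B^\circ$ that frustrates every edge leaving $B$. By Eq. 4, given a shield, the labels in $B^\circ$ are independent of all remaining labels, and their law is proportional to $W_\theta^B$.

This suggests a local loss. Let $\pi_B$ be the law of $y_{\bar B}$ under $P_{\theta^*}$, and write $\operatorname{osc}$ for maximum minus minimum. For a candidate $\theta$, choose a shield $s$ under $\theta$ and set

$$\ell_B(\theta)=\operatorname*{osc}_{a}\ \log\frac{\pi_B(a)}{W^B_\theta(a)}, \tag{5}$$

where $a$ ranges over the labelings of $\bar B$ that extend $s$. We estimate the numerator by counting patterns in the data, and the denominator by drawing inputs for $B$ alone. Each candidate supplies its own shield, so the true signs need not be known.

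Proposition 1.1 gives $\ell_B(\theta^*)=0$. It remains to show that a small loss forces small parameter error, and that parameters with small loss can be found efficiently.

## 2 Consistency of the shielded method

**Theorem 2.1.** *Assume Eq. 2 and $\|\theta^*\|_\infty\le\beta$. Suppose that one of the following is known to hold.*

*(a) $G$ is a given subgraph of $\mathbb Z^d$, and the couplings have arbitrary signs.*

*(b) Balls of radius $r$ in $G$ have at most $\omega(r)$ vertices, for a fixed function with $\log\omega(r)=o(r)$, and the couplings are all nonpositive (or all nonnegative).*

*For $\epsilon,\zeta\in(0,1/2)$, there is an algorithm that uses $M=O(\epsilon^{-2}\log(n/\zeta))$ labelings and returns $\hat\theta$ with $\|\hat\theta-\theta^*\|_\infty\le\epsilon$ with probability at least $1-\zeta$. It uses $O(nM)$ arithmetic operations and draws from $p$. The constants depend only on $\beta$, $\kappa$, and $d$ or $\omega$.*

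Sec. 2.1 compares changes in log-probabilities with changes in parameters, in both directions. Sec. 2.2 applies the comparison to nested shields and proves the theorem. Sec. 2.3 treats a single example.

### 2.1 Identifiability from Label Probabilities

This subsection concerns arbitrary models of degree at most $D$ and width at most $\lambda$. Put

$$L=2/\kappa^2,\qquad \gamma=\kappa^{D+1}/(D+1).$$

Let $N[i]$ consist of $i$ and its neighbors. Given $y$, call $i$ *pinned* if $y_ix_i\ge\lambda$. This has probability at least $\kappa$. By Eq. 3, for $i\in A$ we have $c_A-c_{A\setminus\{i\}}\ge y_ix_i-\lambda$, so

$$i\text{ pinned}\ \Longrightarrow\ c_A\ge c_{A\setminus\{i\}}. \tag{6}$$

**Lemma 2.2.** *For all $y$, $i$, $\theta$ and $\theta'$:*

*(i) $P_\theta(y)\ge\kappa^{|V|}$ and $P_\theta(y^{\{i\}})\ge\kappa^{D+1}P_\theta(y)$.*

*(ii) $|\log P_{\theta'}(y)-\log P_\theta(y)|\le L\|\theta'-\theta\|_1$.*

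*Proof.* (i) Pinning every vertex makes $y$ optimal. Pinning only $N[i]$ and using Eq. 6 gives

$$\kappa^{D+1}W_\theta^{V\setminus N[i]}(y)\le P_\theta(y)\le W_\theta^{V\setminus N[i]}(y).$$

Neither bound depends on $y_i$.

(ii) By subdividing the segment from $\theta$ to $\theta'$, we may assume $\|\theta'-\theta\|_1\le1$. Let $t_i=|b_i'-b_i|+\sum_j|J'_{ij}-J_{ij}|$. Then $t_i\le1$ and $\sum_it_i\le2\|\theta'-\theta\|_1$. With $c_A$ computed under $\theta$,

$$P_{\theta'}(y)\le\Pr\Big(c_A+\sum_{i\in A}t_i\ge0\text{ for all }A\Big).$$

Introduce the shifts $t_i$ one at a time. When introducing $t_i$, condition on all inputs other than $x_i$. If some constraint with $i\notin A$ fails, the conditional probability is zero both before and after the shift.

Otherwise, the constraints with $i\in A$ read $y_ix_i\ge\tau$ before the shift and $y_ix_i\ge\tau-t_i$ after it. The constraint $A=\{i\}$ gives $\tau\ge-\lambda$, and Eq. 6 gives $\tau\le\lambda$. By Eq. 2, the probability grows by a factor of at most $1+t_i/\kappa^2$. Multiplying over $i$ proves one direction, and exchanging $\theta$ and $\theta'$ proves the other. $\square$

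Part (i) implies that any pattern on a set $S$ has probability at least $(\kappa^{D+1}/2)^{|S|}$, even conditionally on any labels outside $S$. The next result is a converse to part (ii).

**Proposition 2.3.** *Let $g=q_{\theta'}-q_\theta$ and $r=\log(P_{\theta'}/P_\theta)$. For any maximizer $y^+$ and any minimizer $y^-$ of $g$,*

$$r(y^+)-r(y^-)\ \ge\ \kappa^{D+1}\operatorname{osc}g\ \ge\ \gamma\|\theta'-\theta\|_1.$$

*Proof.* Take $y=y^+$. Let $c_A^t$ and $P_t$ refer to the parameters $\theta+t(\theta'-\theta)$, for $t\in[0,1]$. The slope of $c_A^t$ in $t$ is $\frac12[g(y)-g(y^A)]\ge0$. Hence the set $\mathcal C_t$ of inputs for which $y$ is optimal increases with $t$. Let $u_i\ge0$ be the slope of $c^t_{\{i\}}$.

For $0\le t<t+h\le1$, let $E_i$ be the event that

- $c_A^t\ge0$ for all $A\subseteq V\setminus N[i]$,
- every neighbor of $i$ is pinned, and
- $-hu_i\le c^t_{\{i\}}<0$.

The three conditions involve disjoint sets of inputs. The last places $x_i$ in a subinterval of $[-\lambda,\lambda]$ of length $hu_i$. Thus

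$$\Pr(E_i)\ge \kappa^{D+1}hu_i\,P_t(y).$$

On $E_i$, the only singleton constraint violated at time $t$ is the one at $i$. So the events $E_i$ are disjoint from each other and from $\mathcal C_t$.

Moreover, $E_i\subseteq\mathcal C_{t+h}$. By Eq. 6 it suffices to check sets containing no neighbor of $i$. These have the form $A$ or $A\cup\{i\}$ with $A\subseteq V\setminus N[i]$. We have $c_A^{t+h}\ge c_A^t\ge0$ and $c^{t+h}_{\{i\}}\ge0$, and by Eq. 3 their sum is $c^{t+h}_{A\cup\{i\}}$. Therefore

$$P_{t+h}(y)\ge P_t(y)\Big(1+\kappa^{D+1}h\sum_iu_i\Big).$$

Iterating from $t=0$ to $t=1$ and letting $h\to0$ gives $r(y^+)\ge\kappa^{D+1}\sum_iu_i$.

Let $g_1$ be the linear part of $g$. The sum $\sum_i u_i$ counts each linear term of $g(y^+)$ once and each pairwise term twice, so it equals $2g(y^+)-g_1(y^+)$. Apply the same argument to $y^-$ with $\theta$ and $\theta'$ exchanged, and add the results:

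$$r(y^+)-r(y^-)\ge\kappa^{D+1}\big[2\operatorname{osc}g-g_1(y^+)+g_1(y^-)\big].$$

For every $y$ we have $|g_1(y)|=\frac12|g(y)-g(-y)|\le\frac12\operatorname{osc}g$. This proves the first inequality. It also shows that $\operatorname{osc}g\ge2\|b'-b\|_1$.

By Vizing's theorem, some matching carries weight $w\ge\|J'-J\|_1/(D+1)$ under the edge weights $|J'_{ij}-J_{ij}|$. Draw $y$ uniformly subject to $y_iy_j=\operatorname{sign}(J'_{ij}-J_{ij})$ on the matching, with $\operatorname{sign}0=1$. All other terms of $g$ have mean zero, so $\mathbb Eg=w$. Reversing the prescribed signs gives $\mathbb Eg=-w$. Hence $\operatorname{osc}g\ge2\|J'-J\|_1/(D+1)$. Averaging the two bounds on $\operatorname{osc}g$ proves the second inequality. $\square$

### 2.2 Consistency via Hole Filling

Split the parameters touching $B$ into two sets. The set $\mathrm{In}(B)$ contains those whose vertices all lie in $B^\circ$. The set $\mathrm{Bd}(B)$ contains those with a vertex in $B\setminus B^\circ$. For $\Delta=\theta-\theta^*$, write $\|\Delta\|_I$ for the $\ell_1$ norm over a set $I$ of parameters.

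**Lemma 2.4.** *For every candidate with $\|\theta\|_\infty\le\beta$ and every shield $s$ for $B$ under $\theta$,*

$$\gamma\|\Delta\|_{\mathrm{In}(B)}-2L\|\Delta\|_{\mathrm{Bd}(B)}\ \le\ \ell_B(\theta)\ \le\ 2L\|\Delta\|_{\mathrm{In}(B)\cup \mathrm{Bd}(B)}.$$

*Proof.* Let $\tilde\theta$ agree with $\theta$ on $\mathrm{Bd}(B)$ and with $\theta^*$ elsewhere. Then $s$ is also a shield under $\tilde\theta$. Summing Eq. 4 over the labels outside $\bar B$ shows that $P_{\tilde\theta}(y_{\bar B}=a)$ is proportional to $W^B_{\tilde\theta}(a)$ as $a$ ranges over the extensions of $s$. Lemma 2.2(ii), applied to $\theta^*$ and $\tilde\theta$, gives

$$\operatorname*{osc}_a\log\frac{\pi_B(a)}{W^B_{\tilde\theta}(a)}\le2L\|\Delta\|_{\mathrm{Bd}(B)}. \tag{7}$$

Next, $W_\theta^B(a)$ is the probability of the labeling $a_B$ in the model on $G[B]$ with couplings $J$ and biases $b_i+\sum_{j\notin B}J_{ij}s_j$. This model has width at most $\lambda$. The same is true for $\tilde\theta$, and the two reduced models differ only on $\mathrm{In}(B)$.

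The difference of their scores therefore involves only labels in $B^\circ$. In particular, it has a maximizer and a minimizer that both agree with $s$ on $B\setminus B^\circ$. Proposition 2.3 and Lemma 2.2(ii) now give

$$\gamma\|\Delta\|_{\mathrm{In}(B)}\le\operatorname*{osc}_a\log\frac{W^B_{\tilde\theta}(a)}{W^B_\theta(a)}\le2L\|\Delta\|_{\mathrm{In}(B)}.$$

Combine this with Eq. 7 using the triangle inequality for $\operatorname{osc}$. $\square$

Thus an error inside a block can escape detection only if the error on its boundary is at least a fixed fraction as large. To escape a nested sequence of blocks, the error must grow exponentially with the radius. The graph grows too slowly to allow this.

*Proof of Theorem 2.1.*

**Blocks and shields.** Fix a vertex $v$ and let $B_k$ be the set of vertices within distance $2k$ of $v$. In case (a) use the $\ell_\infty$ distance and put $\omega(r)=(2r+1)^d$. In case (b) use graph distance. In both cases,

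$$N[v]\subseteq B_1^\circ,\qquad \bar B_k\subseteq B_{k+1}^\circ.$$

So $\mathrm{In}(B_1)$ contains all parameters touching $v$, and $\mathrm{In}(B_k)\cup\mathrm{Bd}(B_k)\subseteq\mathrm{In}(B_{k+1})$.

Call a candidate *admissible* if its entries are bounded by $\beta$ and, in case (b), its couplings have the prescribed sign. Every admissible candidate has a shield for $B_k$. Label $B_k\setminus B_k^\circ$ by $+1$. Label an outside neighbor by $-1$ if it has a positive coupling into $B_k$, and by $+1$ otherwise. This works in case (a) because a vertex outside a box has at most one neighbor inside it. It works in case (b) because the couplings share a sign.

**Constants.** Let $\rho=2L/(2L+\gamma)<1$. At most $K=(D+1)\omega(2R)$ parameters touch $B_R$. By subexponential growth, we can fix $R$ and then $\alpha\in(0,1)$ so that

$$2K\rho^R\le\tfrac14,\qquad (2LK+2)\alpha\le\tfrac\gamma4. \tag{8}$$

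**Algorithm.** Start with $\hat\theta=0$ and $\delta=\beta$. While $\delta>\epsilon$, do the following for each vertex $v$.

1. Consider the admissible settings of the parameters touching $B_R$ that are within $\delta$ of $\hat\theta$ in each coordinate. Form an $\alpha\delta$-net of this set in the $\ell_\infty$ norm, with at most $(2/\alpha+1)^K$ points.
2. For each point $\theta$ of the net, estimate $\ell_{B_1}(\theta),\dots,\ell_{B_R}(\theta)$ to within $\alpha\delta$.
3. Select the point whose largest estimated loss is smallest, and record its parameters touching $v$.

Then replace $\hat\theta$ by the recorded values, using either endpoint for an edge, and halve $\delta$.

**Each round halves the error.** Suppose that $\|\hat\theta-\theta^*\|_\infty\le\delta$ at the start of a round. Some net point is within $\alpha\delta$ of $\theta^*$. By Lemma 2.4, its estimated losses are at most $(2LK+1)\alpha\delta$. The same bound therefore holds for the selected point.

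Let $\Delta$ be the error of the selected point. Put $S_k=\|\Delta\|_{\mathrm{In}(B_k)}$ for $k\le R$, and

$$S_{R+1}=\|\Delta\|_{\mathrm{In}(B_R)\cup\mathrm{Bd}(B_R)}\le2K\delta.$$

Since $\|\Delta\|_{\mathrm{Bd}(B_k)}\le S_{k+1}-S_k$, Lemma 2.4 and Eq. 8 give

$$\gamma S_k-2L(S_{k+1}-S_k)\le(2LK+2)\alpha\delta\le\gamma\delta/4.$$

Rearranging, $S_k\le\rho S_{k+1}+(1-\rho)\delta/4$. Iterating over $k=1,\dots,R$ yields

$$S_1\le2K\rho^R\delta+\delta/4\le\delta/2.$$

Every recorded parameter thus has error at most $\delta/2$. By induction, the output has error at most $\epsilon$.

**Samples and time.** Step 2 succeeds if each $\log\pi_B(a)$ and each $\log W_\theta^B(a)$ is estimated to within $\alpha\delta/4$.

There are $O(n)$ numbers $\pi_B(a)$, counting all blocks and all patterns. They do not depend on the candidates, and each is bounded below by a constant by Lemma 2.2(i). By Hoeffding's inequality, $M=O(\epsilon^{-2}\log(n/\zeta))$ labelings estimate all their logarithms to within $\alpha\epsilon/4$, with probability at least $1-\zeta/2$. Counting takes $O(nM)$ operations.

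Each round also needs $O(n)$ values $W^B_\theta(a)$, each at least $\kappa^{|B|}$. We estimate each one from $O(\delta^{-2}\log(n\delta/(\zeta\epsilon)))$ fresh draws of $x_B$, so that the round fails with probability at most $\zeta\epsilon/(4\delta)$. The values of $\delta$ form a geometric sequence and exceed $\epsilon$. Hence the failure probabilities sum to at most $\zeta/2$, and the total work is $O(n\epsilon^{-2}\log(n/\zeta))$. $\square$

### 2.3 Consistency from a Single Example

Eq. 4 holds for every labeling outside the block. As in Besag's coding method [4], separate parts of one labeling can therefore take the place of separate examples.

**Corollary 2.5.** *Let $G$ be the grid $\{1,\dots,m\}^d$ with $n=m^d$, under the assumptions of Theorem 2.1(a). Suppose $\theta^*$ has a known period $T$ in each direction. If $n\ge C\epsilon^{-2}\log(1/\zeta)$, where $C=C(d,\beta,\kappa,T)$, then one labeling suffices to achieve $\|\hat\theta-\theta^*\|_\infty\le\epsilon$ with probability at least $1-\zeta$.*

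*Proof.* Run the algorithm at one central vertex from each of the $T^d$ residue classes, extending each estimate periodically. For each block $B$, choose $\Omega(n)$ disjoint translates of $\bar B$ inside the grid by vectors in $T\mathbb Z^d$. Let $\hat\pi_B(a)$ be the fraction of them that show the pattern $a$.

For patterns $a,a'$ that agree off $B^\circ$, let $Q(a,a')$ be the largest conditional odds of $a$ against $a'$, over all translates and all labelings outside the translate. By Lemma 2.2(i), $Q(a,a')$ is bounded above and below by positive constants.

Reveal the translates in order. Given the past, the variable $\mathbf 1_a-Q(a,a')\mathbf 1_{a'}$ for the next translate has nonpositive mean, and each pattern has probability at least a positive constant. By Azuma's inequality, with probability at least $1-\zeta/2$, all the frequencies are positive and

$$\log\frac{\hat\pi_B(a)}{\hat\pi_B(a')}\le\log Q(a,a')+\frac{\alpha\epsilon}2$$

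for all of the boundedly many triples $B,a,a'$.

Now let $a,a'$ extend the shield of some candidate. Form $\tilde\theta$ as in Lemma 2.4, changing the parameters at just one translate. Eq. 4 and Lemma 2.2(ii) bound the conditional odds there. By periodicity the bound is the same at every translate, so

$$\log Q(a,a')\le\log\frac{W^B_{\tilde\theta}(a)}{W^B_{\tilde\theta}(a')}+2L\|\Delta\|_{\mathrm{Bd}(B)}.$$

Thus $\hat\pi_B$ satisfies Eq. 7 up to $\alpha\epsilon/2$. Estimating $W^B_\theta$ adds at most $\alpha\delta/2$. The computed losses therefore satisfy both bounds of Lemma 2.4 up to $\alpha\delta$, which is all that the halving argument uses. $\square$

## 3 The Cost of Hiding the Inputs

We now show that the sample size in Theorem 2.1 cannot be improved, even with unlimited inference, and compare it with learning from visible inputs. Part (ii) is a sampling version of the construction in [14, Sec. 2.1].

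**Theorem 3.1.** *Let $G$ have $n\ge8$ vertices and degrees at most $D$, assume Eq. 2, and let $\epsilon\le\min(1,\beta/3)$.*

*(i) Any estimator that sees only labels, and achieves $\ell_\infty$ error at most $\epsilon$ with probability $2/3$ for every admissible $\theta^*$, needs $M\ge\log n/(54L^2\epsilon^2)$.*

*(ii) With visible inputs, after $M=O(\epsilon^{-1}\log n)$ examples, with probability at least $2/3$ every solution of the pseudo-max constraints has $\ell_\infty$ error at most $\epsilon$.*

*Proof.* (i) Consider the $n$ models in which one bias is $3\epsilon$ and all other parameters vanish. An $\epsilon$-accurate estimate identifies the model. By Lemma 2.2(ii), the log-likelihood ratio $r$ between any two of them satisfies $|r|\le t=6L\epsilon$. Hoeffding's lemma gives $0=\log\mathbb Ee^{-r}\le-\mathbb Er+t^2/2$, so their KL divergence is at most $t^2/2$. Fano's inequality then requires

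$$\tfrac23\log n\le Mt^2/2+\log2,$$

and the claim follows from $\log 2\le\frac13\log n$.

(ii) Fix a vertex $i$, a labeling $a$ of its neighbors, and a sign $\sigma$. Put $h_\theta(a)=b_i+\sum_jJ_{ij}a_j$. With probability at least $\kappa^{D+1}\epsilon$, an input pins the neighbors to $a$ and satisfies $0<\sigma(x_i+h_{\theta^*}(a))<\epsilon$. Its label then has $y_i=\sigma$, and the pseudo-max constraint at $i$ forces

$$\sigma\big(h_\theta(a)-h_{\theta^*}(a)\big)\ge-\epsilon.$$

With probability at least $2/3$, all of these at most $2^{D+1}n$ events occur among $O(\epsilon^{-1}\log n)$ examples. Maximizing over $a$ and $\sigma$ then gives $|b_i-b_i^*|+\sum_j|J_{ij}-J^*_{ij}|\le\epsilon$ for every $i$. $\square$

## 4 Discussion

Pseudo-max learning waits for inputs that make a local constraint informative. The method here waits for labels that certify, on their own, that local constraints are exact. On grids such labels appear around every vertex with constant probability. Hiding the inputs therefore raises the sample size to order $\epsilon^{-2}\log n$, but does not bring back global inference.

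The guarantee concerns the dependence on $n$ and $\epsilon$. For Gaussian inputs our constants are doubly exponential in $\beta^2$, because complete shields are rare, and we report no experiments. Lemma 2.2(ii) bounds the bias caused by an incomplete shield, which may help in designing a practical estimator.

Two restrictions remain. Propositions 1.1 and 2.3 hold on every bounded-degree graph, but hole filling needs subexponential growth, so expanders are not covered. Our construction of shields also uses either the geometry of boxes or a common sign. We do not know whether every Ising predictor of bounded degree and bounded strength can be learned from its labels in polynomial time.
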